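\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rh}{\mathrm{h}}
\newcommand{\rn}{\mathrm{n}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\vs}{\mathsf{s}}
\newcommand{\vt}{\mathsf{t}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
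\newtheorem{assumption}{Assumption}

\title{Exact Neuromorphic Regulation of Rhythms\\
\Large An Internal Model Principle and A Sharp Solvability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neuromorphic architecture of Medvedeva, Franci, and Casta\~nos controls oscillations with threshold sensors that emit signed spikes, a linear adaptation unit, and a bursting actuator. Its original design only bounds the amplitude error. We determine when this error can be made zero and kept at zero under small smooth perturbations of the plant. We consider memoryless thresholds on the output and its derivative, and locally exponentially stable rhythms with transversal events and disjoint bursts. In this setting we prove an internal model principle: two sensors must fire together at each peak, and the adaptation unit must contain an undamped oscillator tuned to a harmonic of the rhythm. It cannot contain an integrator. Conversely, for every nonzero linear plant of relative degree at least two, stable or not, and for every period, amplitude and period can be regulated exactly if and only if the amplitude is below the open-loop bang-bang bound. For a lightly damped, weakly nonlinear pendulum near resonance, an explicit controller achieves exact regulation with the smallest possible adaptation order and numbers of bursts and adaptation spikes.
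\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Neuromorphic controllers interact with a plant through events. A sensor reports that a threshold has been crossed, and an actuator answers with a spike or a burst~\cite{mead,spiking}. Rhythmic tasks are the natural test for such controllers~\cite{schmetterling}. Medvedeva, Franci, and Casta\~nos~\cite{source} gave the subject a general architecture and a problem statement. Given a tolerance $\varepsilon\ge0$, one must choose the event rules and a linear adaptation unit $H$ so that the output becomes periodic with a prescribed amplitude, up to an error $\varepsilon$. For a pendulum and a first-order $H$, they obtained error bounds from a reduced model. They did not determine which plants, amplitudes, and tolerances the architecture can handle.

The rigorous results available for rhythmic loops mainly concern existence and stability. The pendulum has been studied with hybrid methods~\cite{petri}, Poincar\'e maps~\cite{clca}, and transverse linearization~\cite{wu}. A small-gain theorem for event operators gives existence, uniqueness, and robustness of one-to-one rhythms~\cite{cecconi}. For general linear plants, spiking controllers achieve practical stabilization of an equilibrium~\cite{emulation}. These results do not provide zero amplitude error on an uncertain plant. In linear control, such questions are settled by the internal model principle and the accompanying solvability conditions~\cite{francis,davison}. The lack of a corresponding theory for events is pointed out in~\cite{calibration}.

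We develop such a theory for the rhythmic problem of~\cite{source} at $\varepsilon=0$. The sensors are memoryless thresholds on $(y,\dot y)$. Rhythms must have transversal events and disjoint bursts, and be locally exponentially stable in all states, including those of $H$. Theorem~\ref{thm:imp} shows that robust amplitude regulation then requires a coincidence of two spikes at each peak and an undamped oscillator in $H$. Although the reference is a constant, an integrator is excluded. In particular, such a controller cannot regulate the amplitude while letting the period drift with the plant. Theorem~\ref{thm:solve} gives the converse for all nonzero linear plants of relative degree at least two: the only obstruction to exact regulation is the size of the actuator. Theorem~\ref{thm:pendulum} treats a lightly damped, weakly nonlinear pendulum near resonance, with a second-order $H$ and an explicit set of initial conditions. It shows that the lower bounds of Theorem~\ref{thm:imp} are attained.

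Several ingredients have classical ancestors. The coincidence condition plays the role of readability in~\cite{francis}. Errors are encoded by the delay between two pulses in neural coincidence detection~\cite{jeffress} and in phase-locked loops~\cite{gardner}, and event timing is exploited for stabilization in~\cite{khojasteh}. Resonators at harmonics are standard for periodic exogenous signals~\cite{astolfi}, although no such signal is present here. We also use low-gain integral action~\cite{davison}, and an interpolation argument in the spirit of generalized hold functions~\cite{kabamba}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{GENERAL ARCHITECTURE}

\subsection{Sensors, adaptation, and actuation}

Consider a single-input, single-output plant
\begin{equation}\label{eq:plant}
  \dot x=f(x,u)\;,\quad y=c(x)\;,\quad x\in\RR^n\;.
\end{equation}

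\begin{assumption}\label{ass:plant}
The maps $f$ and $c$ are smooth, and $\dot y=Dc(x)f(x,u)$ does not depend on $u$.
\end{assumption}

Thus $\eta=(y,\dot y)$ is a smooth function of the state. For a linear plant, the assumption says that the relative degree is at least two.

\begin{assumption}\label{ass:sensor}
The sensor consists of finitely many \emph{thresholds}. Each is a smooth compact embedded arc in the $\eta$-plane, with a sign $\pm1$ and a type, \emph{actuation} or \emph{adaptation}. It emits a spike of that sign whenever $\eta(t)$ lies on the arc. Simultaneous spikes add.
\end{assumption}

Both assumptions hold throughout. The event rules of~\cite{source} have this form on bounded regions away from the origin. We do not impose the odd symmetry adopted there for convenience.

Let $y_\rh=\sum_\tau\alpha_\tau\delta_\tau$ be the train of adaptation spikes, with times $\tau$ and signs $\alpha_\tau$. It drives a minimal realization
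\begin{equation}\label{eq:unit}
  \dot z=F_\rh z+G_\rh y_\rh\;,\quad \beta=C_\rh z
\end{equation}
of a strictly proper $H\in\RR(s)$. An actuation spike of sign $\sigma$ at time $a$ fires a burst, modeled as in~\cite{source} by a pulse of height $\sigma$ on $[a,a+\beta(a)]$. If $\beta(a)\le0$, the spike is silent and nothing is fired. The input $u$ is the sum of the pulses. The starts and ends of the pulses are called \emph{edges}. A \emph{controller} is a choice of thresholds and of $H$.

\subsection{Rhythms}

A \emph{rhythm} of period $T$ is a $T$-periodic closed-loop solution $(x,z)$, whose output is nonconstant with least period $T$, such that:
\begin{enumerate}[(R1)]
\item The curve $\eta$ meets the thresholds transversally and away from their endpoints. That is, if $g=0$ is a regular local equation of the threshold, the one-sided derivatives of $g(\eta(t))$ are nonzero and have the same sign.
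\item At actuation events $\beta\ne0$, and the closed supports of the pulses are disjoint. No event occurs at the end of a pulse, and no other event occurs together with an actuation event.
\end{enumerate}
Condition (R1) prevents small displacements from creating or deleting spikes. It excludes, for instance, an orbit through the point where the peak sensor of~\cite{source} changes sign. Adaptation events may coincide with each other.

Choose the time origin away from pulses and events. The time-$T$ map $\Phi$ is smooth near $(x(0),z(0))$, and depends smoothly on plant parameters. Indeed, there are finitely many events per period, and their times are smooth by the implicit function theorem. The order of nearly simultaneous adaptation events is irrelevant, because they do not alter the current input and
\begin{equation}\label{eq:z}
  z(t)=e^{F_\rh t}z(0)+\sum_{0<\tau<t}\alpha_\tau e^{F_\rh(t-\tau)}G_\rh\;.
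\end{equation}
By time invariance, $(\dot x(0),\dot z(0))$ is an eigenvector of $D\Phi$ with eigenvalue $1$. The rhythm is \emph{stable} if this eigenvalue is algebraically simple and all the others lie in the open unit disk. By the usual Poincar\'e map argument, a stable rhythm attracts nearby solutions exponentially, with asymptotic phase, and continues smoothly under changes of parameters.

\subsection{Exact control problem formulation}

A \emph{perturbation} of~\eqref{eq:plant} is a smooth family of plants
\begin{equation}\label{eq:pert}
\begin{aligned}
  \dot x&=f(x,u)+\mu\tilde f(x,w,u,\mu)\;, &\quad \dot w&=F_w w+f_w(x,u)\;,\\
  y&=c(x)+\mu\tilde c(x,w,\mu)\;,
\end{aligned}
\end{equation}
satisfying Assumption~\ref{ass:plant}, with $F_w$ Hurwitz of any dimension. This covers parameter errors, constant loads, nonlinear terms, and stable unmodeled dynamics of small gain. For small $|\mu|$, a stable rhythm continues to a stable rhythm of~\eqref{eq:pert}, with period $T_\mu$ and amplitude $A_\mu=\max|y_\mu|$.

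The controller \emph{regulates the amplitude} of a stable rhythm if, for every perturbation, $A_\mu=A_0$ for all small $|\mu|$. It \emph{solves the exact problem} for $A^\star>0$ and $\omega>0$ if it has a stable rhythm such that, for every perturbation and all small $|\mu|$,
\begin{displaymath}
  A_\mu=A^\star\quad\text{and}\quad T_\mu=2\pi/\omega\;.
\end{displaymath}
Every solution attracted by such a rhythm, nominal or perturbed, satisfies
\begin{displaymath}
  y(t+2\pi/\omega)-y(t)\to0\quad\text{and}\quad
  A^\star-\sup_{\tau\ge t}|y(\tau)|\to0\;.
\end{displaymath}
These are the rhythmic specifications of~\cite{source} with $\varepsilon=0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{AN INTERNAL MODEL PRINCIPLE}

Near a rhythm the signs of the spikes are fixed, so the controller learns about the plant only through their timing. This forces the following structure. The plant may be nonlinear, and nothing is required of the period.

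\begin{theorem}\label{thm:imp}
Suppose that a controller regulates the amplitude $A$ of a stable rhythm of period $T=2\pi/\omega$. Then:
\begin{enumerate}[i)]
\item Whenever $|y(t)|=A$, two adaptation thresholds with different tangents fire simultaneously.
\item $H$ has poles at $\pm jk\omega$ for some integer $k\ge1$, and has no pole at $0$.
\item The rhythm has at least two bursts per period.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t_1\in[0,T)$ with $|y(t_1)|=A$, and let $t_2,\dots,t_L$ be the other times in $[0,T)$ at which events occur. Assign to each $t_l$ a vector $\psi_l\in\RR^2$, to be thought of as a first-order variation of $\eta(t_l^-)$. Such a variation displaces an event at $t_l$ on the threshold $g=0$ by
\begin{equation}\label{eq:shift}
  \delta\tau=-\frac{\nabla g\cdot\psi_l}{\nabla g\cdot\dot\eta(t_l^-)}\;.
\end{equation}
Call the assignment \emph{compatible} if there is a vector $z_1$ with
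\begin{equation}\label{eq:compat}
  (I-e^{F_\rh T})z_1=-\sum_\tau\alpha_\tau F_\rh e^{F_\rh(T-\tau)}G_\rh\,\delta\tau\;,
\end{equation}
where the sum runs over the adaptation events of one period. We claim that
\begin{equation}\label{eq:claim}
  \text{the first component of $\psi_1$ is zero for every compatible assignment.}
\end{equation}

To prove this, we construct a perturbation that realizes the assignment. For $b>0$, the filter $\dot w_b=-bw_b+c(x)$ has the periodic response
\begin{displaymath}
  w_b(t)=\int_0^\infty e^{-bs}y(t-s)\,\rd s\;.
\end{displaymath}
Since $y$ has least period $T$, uniqueness of the Laplace transform shows that $\dot w_b(t)$ and $w_b(t)-w_b(t')$, for $t-t'\notin T\ZZ$, are nonzero analytic functions of $b$. This has two consequences. By the Stone--Weierstrass theorem, polynomials in finitely many $w_b$ are dense in the continuous $T$-periodic functions. Also, for some $b_0$, the values $w_{b_0}(t_l)$ are distinct and the derivatives $\dot w_{b_0}(t_l)$ are nonzero.

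Take a compatible assignment. By~\eqref{eq:z} and~\eqref{eq:compat}, the displacements~\eqref{eq:shift} and the initial variation $\delta z(0)=z_1$ give $\delta z(T)=z_1$. They also determine the variations of the widths, and thus the displacements of all edges. With these displacements, with $\delta x(0)=0$, and with a forcing $\tilde f(w)$, the variation of $x$ at time $T$ is
\begin{displaymath}
  \delta x(T)=x_1+\int_0^T\Psi(T,t)\tilde f(w(t))\,\rd t\;.
\end{displaymath}
Here $x_1$ does not depend on $\tilde f$, and $\Psi$ is the transition matrix of $\partial_xf(x(t),u(t))$. As $\tilde f$ ranges over vector polynomials in the filter states, the integrals form a dense linear subspace of $\RR^n$, hence all of $\RR^n$. Choose $\tilde f$ so that $\delta x(T)=0$.

Next, an output term $\tilde c(w_{b_0})$ adds $(\tilde c(w_{b_0}),\tilde c'(w_{b_0})\dot w_{b_0})$ to the variation of $\eta$. By Hermite interpolation, choose $\tilde c$ so that the total variation at $t_l^-$ is $\psi_l$ for every $l$. The resulting family has the form~\eqref{eq:pert}, and its $\dot y$ does not depend on $u$. Complete the variation with the periodic solution $\delta w$ of the linearized filters, which does not feed back at $\mu=0$.

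By induction over the events, the linearized closed loop produces exactly the prescribed displacements. With $X=(x,w,z)$, we have therefore found a solution with $\delta T=0$ of
\begin{displaymath}
  (D\Phi-I)\,\delta X+\dot X(0)\,\delta T+\partial_\mu\Phi=0\;.
\end{displaymath}
The derivative of the perturbed rhythm with respect to $\mu$ solves the same equation. Since the eigenvalue $1$ is simple, the two solutions differ by a time shift. A time shift does not affect $\delta y(t_1)$, because $\dot y(t_1)=0$. Hence $\partial_\mu y_\mu(t_1)$ at $\mu=0$ is the first component of $\psi_1$. This derivative exists even if $t_1$ is an edge, because $\dot y$ is continuous across edges. It must vanish, since $|y_\mu(t_1)|\le A$ with equality at $\mu=0$. This proves~\eqref{eq:claim}.

For i), suppose that the thresholds through $\eta(t_1)$ have a common nonzero tangent vector $\psi_1$. If there are none, take $\psi_1=(1,0)$. The velocity $\dot\eta(t_1^-)$ is vertical, so (R1) implies that the first component of $\psi_1$ is nonzero. Set the other $\psi_l$ to zero. All displacements vanish, so the assignment is compatible, contradicting~\eqref{eq:claim}. Thus two thresholds with different tangents fire at $t_1$. By (R2), both are adaptation thresholds.

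For ii), if $H$ had no pole in $j\omega\ZZ$, then $I-e^{F_\rh T}$ would be invertible and every assignment would be compatible, contradicting~\eqref{eq:claim}. It remains to exclude a pole at $0$. Suppose $vF_\rh=0$ for a nonzero row $v$. By~\eqref{eq:z}, $vz(T)-vz(0)$ has the same value for all solutions near the rhythm. Hence $(0,v)$ is a left eigenvector of $D\Phi$ with eigenvalue $1$. It annihilates the right eigenvector $(\dot x(0),F_\rh z(0))$, which is impossible for a simple eigenvalue.

For iii), note that $\ker(I-e^{F_\rh T})$ has dimension at least two by ii). If there is at most one burst, this kernel contains some $z_1\ne0$ whose free response $C_\rh e^{F_\rh t}z_1$ vanishes at every burst start. Adding a small multiple of $e^{F_\rh t}z_1$ to $z$ gives another periodic solution. Thus $(0,z_1)$ is an eigenvector with eigenvalue $1$, and simplicity forces $\dot x(0)=0$. The plant then stays at an equilibrium away from the thresholds, and $y$ is constant, a contradiction.
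\end{proof}

\begin{corollary}
No controller with an asymptotically stable $H$ regulates the amplitude of a stable rhythm. For any $H$, the period of a stable rhythm with regulated amplitude belongs to the discrete set
\begin{displaymath}
  \{2\pi k/\nu \mid k=1,2,\dots,\ \nu>0,\ j\nu\text{ is a pole of }H\}\;.
\end{displaymath}
For a fixed controller, the period is therefore constant along any continuous path of plants and such rhythms.
\end{corollary}

It matters that the amplitude is a peak value. Take $\tilde c=\chi(c(x))$, where $\chi\ge0$ is a bump supported on values of $y$ of one sign at which no event occurs. For small $|\mu|$, this leaves the events and the rhythm $(x,z)$ unchanged, but changes the mean square of the output. No controller in our class can regulate that quantity exactly.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{EXACT RHYTHMIC CONTROL DESIGN}

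Let $P(s)=C(sI-F)^{-1}G$ be a nonzero plant of relative degree at least two. The realization is minimal and has order $n$, so $n\ge2$ and $CG=0$. Fix $\omega>0$ and $T=2\pi/\omega$. If $P$ has no pole in $j\omega\ZZ$, define
\begin{equation}\label{eq:Amax}
  A_{\max}=\int_0^T|p_T(t)|\,\rd t\;,\quad
  p_T(t)=Ce^{Ft}(I-e^{FT})^{-1}G\;.
\end{equation}
Otherwise, set $A_{\max}=\infty$. This is the supremum of the amplitudes of $T$-periodic trajectories with $|u|\le1$.

\begin{theorem}\label{thm:solve}
For such a plant, the exact problem for $A^\star>0$ and $\omega$ is solvable if and only if $A^\star<A_{\max}$.

Moreover, let $(u^\circ,x^\circ)$ be any $T$-periodic trajectory with $\|u^\circ\|_\infty<1$ and amplitude $A^\star$. The controller can be chosen so that the plant state along the rhythm is as close to $x^\circ$ as desired, uniformly in time, and there are $4n+2$ adaptation events per period. It can also be arranged that the rhythm attracts the solutions starting from a nonempty open set of plant states with the adaptation unit at rest.
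\end{theorem}

The construction has four steps:
\begin{enumerate}
\item Show that resonators lock both the period and the delays between paired spikes.
\item Find an open-loop orbit whose pulses can be triggered by memoryless thresholds.
\item Add short pulses and spike pairs that make the timing dynamics fully measured and fully actuated.
\item Choose a stable part of $H$ that sets the widths and stabilizes the loop.
\end{enumerate}

\subsection{Locking by resonators}

We use adaptation units of the form
\begin{equation}\label{eq:H}
  H(s)=\gamma\sum_{k=1}^r\frac{s}{s^2+\nu_k^2}+H_\rs(s)\;,
\end{equation}
where $\gamma>0$, the $\nu_k$ are distinct positive multiples of $\omega$, and $H_\rs$ is asymptotically stable. We call the first term the \emph{clock}. Its complex states obey $\dot z_k=j\nu_kz_k+y_\rh$. Identify $\CC^r$ with the Euclidean space $\RR^{2r}$, and put
\begin{displaymath}
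  \Lambda=\diag(-j\nu_k)\;,\quad \phi(t)=(e^{-j\nu_kt})_k\;,\quad
  \zeta(t)=(e^{-j\nu_kt}z_k(t))_k\;.
\end{displaymath}
Then $\zeta$ is constant between spikes and jumps by $\alpha_\tau\phi(\tau)$ at a spike. The clock contributes $\gamma\langle\phi(t),\zeta(t)\rangle$ to $\beta(t)$. The next result holds for any plant~\eqref{eq:plant}.

\begin{proposition}\label{prop:lock}
Consider a stable rhythm of period $T$ with $H$ as in~\eqref{eq:H}. Suppose that:
\begin{enumerate}[a)]
\item $|y|$ attains its maximum $A^\star$ at a single time $t_\rp$ per period, this time is not an edge, and $\ddot y(t_\rp)\ne0$.
\item The adaptation events in $(0,T)$ form $2r-1$ pairs of a positive spike at $\tau_l^+$ and a negative spike at $\tau_l^-$, with $\phi(\tau_l^+)=\phi(\tau_l^-)$. The first pair is fired at $t_\rp$ by two thresholds that meet only at $\eta(t_\rp)$.
\item The vectors $\zeta(0),\phi(\tau_1^+),\dots,\phi(\tau_{2r-1}^+)$ form a basis of $\RR^{2r}$.
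\end{enumerate}
Then the controller solves the exact problem.
\end{proposition}

\begin{proof}
Consider a perturbed rhythm. Let $\Delta_0=T_\mu-T$, and let $\Delta_l$ be the deviation of $\tau_l^+-\tau_l^-$ from its nominal value. By b) and $e^{\Lambda T}=I$, periodicity of the clock reads
\begin{equation}\label{eq:lock}
  \sum_{l=1}^{2r-1}(e^{\Lambda\Delta_l}-I)\phi(\tau_l^-)
  =(e^{\Lambda\Delta_0}-I)\zeta(0)\;,
\end{equation}
with all quantities taken on the perturbed rhythm. We have $e^{\Lambda\Delta}-I=\Delta(\Lambda+O(\Delta))$. Thus~\eqref{eq:lock} is a real linear relation, with coefficients $\Delta_0,\dots,\Delta_{2r-1}$, among vectors that converge to a basis as $\mu\to0$. For small $|\mu|$, all the coefficients vanish.

It follows that $T_\mu=T$ and that the first two spikes remain simultaneous. Hence $\eta_\mu$ passes through $\eta(t_\rp)=(\pm A^\star,0)$ at a time close to $t_\rp$. By a), $|y_\mu|$ is strictly concave on a fixed neighborhood of $t_\rp$ and is smaller than $A^\star$ on the rest of the period. Therefore $A_\mu=A^\star$.
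\end{proof}

\subsection{An orbit that thresholds can trigger}

A \emph{burst orbit} is a $T$-periodic trajectory of $P$ whose input consists of finitely many pulses of height $\pm1$ per period, with disjoint closed supports. A time $t$ is \emph{clean} if $\dot y(t)\ne0$ and $\eta(t')\ne\eta(t)$ whenever $t'-t\notin T\ZZ$. A short vertical threshold through $\eta(t)$ then fires once per period, at $t$, and satisfies (R1).

A compact set of clean times remains clean for every $T$-periodic output that is close enough in $C^1$. Indeed, nearby times are separated by the monotonicity of $y$, and distant times by compactness.

We will use \emph{exact modulation}. On a compact interval, an input with $\|u\|_\infty<1$ can be replaced by finitely many disjoint pulses in the interior, with the same initial and final states and an arbitrarily small change of the trajectory. To see this, use controllability to choose bounded inputs $u_\xi$, linear in $\xi\in\RR^n$, that change the final state by $\xi$. For $\xi$ in a small closed ball, replace $u+u_\xi$ on each cell of a fine grid by the centered pulse with the same integral. The resulting error in the trajectory tends to zero uniformly with the mesh, and its final value $E(\xi)$ is continuous in $\xi$. Brouwer's theorem gives a solution of $\xi=-E(\xi)$, as required.

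\begin{proposition}\label{prop:orbit}
Let $(u^\circ,x^\circ)$ be as in Theorem~\ref{thm:solve}. Arbitrarily close to $x^\circ$ there is a burst orbit that satisfies condition a) of Proposition~\ref{prop:lock}, whose pulses start at clean times, and that has an open interval $J$ of clean times on which $u=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: a smooth orbit.} Taking Fej\'er means, we may assume that the trajectory is a trigonometric polynomial. For large $k$, the number $jk\omega$ is neither a pole nor a zero of $P$, so small $k$th harmonics can be added freely to $y$. By Sard's theorem, almost every such addition makes all critical points of $y$ nondegenerate. Choose a maximizer $t_\rp$ of $|y|$ and add a small multiple, with the sign of $y(t_\rp)$, of
\begin{displaymath}
  \cos\big(k\omega(t-t_\rp)\big)+\cos\big((k+1)\omega(t-t_\rp)\big)\;.
\end{displaymath}
This function has modulus $2$ only at $t_\rp$ modulo $T$, so the maximizer becomes unique. Rescale to restore the amplitude $A^\star$. All changes can be taken so small that $\|u\|_\infty<1$ still holds.

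The curve $\eta$ is now an analytic immersion, and it has finitely many unclean times. Otherwise two different analytic branches would meet infinitely often and hence coincide, say $\eta(t)=\eta(\varphi(t))$. Differentiating the first component and using the second gives $\dot\varphi=1$. Then $y$ would have a period smaller than $T$, contradicting the uniqueness of $t_\rp$.

Surround the unclean times by short disjoint closed intervals $I_1,\dots,I_L$, one for each, with $t_\rp\in I_1$. Take them so short that $\eta(I_1)$ is disjoint from the other $\eta(I_l)$. All later changes will be small enough to preserve this property and the cleanness of the times outside these intervals.

\emph{Step 2: pulses.} On an interval of length $2\varrho$ centered at each critical time $t_c$ of $y$, replace $u$ by the constant $\sgn(CFG\,\ddot y(t_c))\in\{0,\pm1\}$. By controllability, an input correction of size $O(\varrho)$, supported on the middle thirds between consecutive critical times, keeps all the states $x(t_c)$ unchanged. The trajectory changes by $O(\varrho)$. Since $\ddot y=CF^2x+CFGu$, our choice of constants keeps $\ddot y$ away from zero, with its original sign, on a fixed neighborhood of each $t_c$. For small $\varrho$, the critical times and values of $y$ are therefore unchanged.

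On the remaining intervals $\dot y$ is bounded away from zero. Apply exact modulation there, so closely that $\dot y$ does not vanish. We obtain a burst orbit satisfying a). With a fine grid, there is an interval with $u=0$ between any two consecutive $I_l$.

\emph{Step 3: clean starts.} Exact modulation in these last intervals lets us add to $x$, on each $I_l$, an arbitrary small free response $e^{Ft}\xi_l$. The edges in $I_l$ do not move, and the new pulses start at clean times. Take $\xi_1=0$, so that a) is preserved.

For small $\xi_l$, the derivative $\dot y$ is nonzero at every start. It vanishes at most once in $I_l$ and changes sign there, so $\eta$ is injective on $I_l$. A start $a\in I_l$ can therefore be unclean only if $l\ne1$ and $\eta(a)\in\eta(I_{l'})$ for some $l'\ne l$. The set $\eta(I_{l'})$ has zero area and does not depend on $\xi_l$. The map $\xi_l\mapsto\eta(a)$ is an affine surjection onto $\RR^2$, because $C$ and $CF$ are independent. By Fubini's theorem, all starts are clean for almost every small $(\xi_2,\dots,\xi_L)$.
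\end{proof}

\subsection{Thresholds and timing dynamics}

Fix the orbit of Proposition~\ref{prop:orbit}, call its pulses the \emph{main pulses}, and put the time origin in $J$. A \emph{cluster} is a set of $n+1$ times at which short pulses will start. A \emph{window} is a set of $n$ times at which adaptation spikes will be fired. Inside $J$, taken modulo $T$, place five clusters $\mathcal C_i$ and four windows $\mathcal W_i$, so that $(0,T)$ is traversed in the order
\begin{displaymath}
  \mathcal C_0,\ \ \text{main pulses and }t_\rp,\ \
  \mathcal C_1,\ \mathcal W_1,\ \mathcal C_2,\ \mathcal W_2,\
  \mathcal C_3,\ \mathcal W_3,\ \mathcal C_4,\ \mathcal W_4\;.
\end{displaymath}
We require $\mathcal W_2=\mathcal W_1+T/m$ and $\mathcal W_4=\mathcal W_3+T/m$. The integer $m$ is so large that this arrangement fits, and that $T/m$ is smaller than the distance modulo $T$ between any two main starts.

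Call the main starts and $t_\rp$ \emph{fixed}, and the times in the clusters, in $\mathcal W_1$, and in $\mathcal W_3$ \emph{free}. Almost every choice of free times has the following properties, the first by minimality and analyticity:
\begin{enumerate}[(G1)]
\item In each cluster, any $n$ of the vectors $e^{-Fa}G$ are independent. In each window, the rows $Ce^{F\tau}$ are independent.
\item No rational linear relation among $T$, the fixed times, and the free times involves a free time.
\end{enumerate}

\emph{Cluster pulses.} Pulses with signed widths $v_i$, starting at the times $a_i$ of a cluster, have no net effect on the state if
\begin{displaymath}
  \sum_i\sgn(v_i)\int_{a_i}^{a_i+|v_i|}e^{-Ft}G\,\rd t=0\;.
\end{displaymath}
The left side is a $C^1$ function of $v$. By (G1), its derivative at $0$ is onto, with a kernel spanned by a vector without zero entries. The implicit function theorem gives arbitrarily small solutions with all $v_i\ne0$. Insert such pulses in every cluster. The orbit does not change outside the clusters, and condition a) and the cleanness of all starts and window times persist. From now on, $a_i$, $\sigma_i$, and $\beta_i$, for $1\le i\le N$, denote the starts, signs, and widths of all the pulses in $(0,T)$.

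\emph{Thresholds.} Put a vertical actuation threshold of sign $\sigma_i$ through each $\eta(a_i)$. Put a vertical adaptation threshold through $\eta(\tau)$ for each window time $\tau$, positive in $\mathcal W_1,\mathcal W_3$ and negative in $\mathcal W_2,\mathcal W_4$. Put two nonvertical adaptation segments, of different slopes and opposite signs, through $\eta(t_\rp)$. Make all of them so short that each fires once per period. The $4n+2$ adaptation events form $2n+1$ pairs $(\tau_l^+,\tau_l^-)$. The first is at $t_\rp$, and the others have $\tau_l^-=\tau_l^++T/m$. We set $r=n+1$.

\emph{Start-up.} Follow the plant backward from $x(0)$, with $u=1$ on a short interval $[a_0,0]$ and $u=0$ on $[t_0,a_0)$. Denote this arc by $\bar x$. For small $|a_0|$, the point $\bar\eta(a_0)$ is not on the curve $\eta$. Otherwise, since $0$ is clean, the analytic argument of Step~1 would make the outputs through $x(0)$ for $u=1$ and $u=0$ equal, contradicting $P\ne0$. Take $t_0$ so close to $a_0$ that $\bar\eta([t_0,a_0])$ misses the curve. The whole arc is so short that $\bar y$ is strictly monotone, the arc misses the existing thresholds, and $t_0+T$ is later than $\mathcal W_4$.

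Choose $\tau_0\in(t_0,a_0)$. By avoiding countably many values, we may count $a_0$ and $\tau_0$ as free times in (G2). Add a positive adaptation threshold through $\bar\eta(\tau_0)$ and a positive actuation threshold through $\bar\eta(a_0)$, both vertical and short enough to miss the orbit.

\emph{Linearization.} Regard the widths as inputs, and linearize the plant and the thresholds about the orbit. Let $v_k\in\RR^N$ be the width deviations in the period $(kT,(k+1)T)$. Let $e_k\in\RR^{4n+1}$ collect the displacements of the $4n$ window events in that period, followed by $\delta\tau_1^+-\delta\tau_1^-$. By~\eqref{eq:shift}, a window entry equals $-C\,\delta x(\tau)/\dot y(\tau)$, and the last entry is a nonzero multiple of $C\,\delta x(t_\rp)$. By (G1), the entries for $\mathcal W_4$ determine $\delta x((k+1)T)$. Hence
\begin{equation}\label{eq:timing}
  e_k=\sA e_{k-1}+\sB v_k
\end{equation}
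for constant matrices $\sA$ and $\sB$. Let $\vs=(1,\dots,1,0)^\top$, which corresponds to a delay of the whole orbit. Let $\sD$ map $e_k$ to the $2n+1$ differences $\delta\tau_l^+-\delta\tau_l^-$. Then $\sD$ is onto, and
\begin{equation}\label{eq:s}
  \sA\vs=\vs\;,\quad \sD\vs=0\;.
\end{equation}
Given the clock frequencies, let $\vt=\dot\phi(\tau_0)$, let $\sQ$ have the columns $\dot\phi(\tau_l^+)$, and let $\sR$ have the rows $\phi(a_i)^\top$, $1\le i\le N$. All of these are real.

\begin{proposition}\label{prop:rank}
If the cluster pulses are short enough, then $\sB$ is onto. Moreover, there are distinct positive multiples $\nu_1,\dots,\nu_r$ of $m\omega$ for which $[\vt\ \ \sQ]$ is invertible and $\sB\sR$ is injective.
\end{proposition}

\begin{proof}
The $i$th pulse changes $e^{-Ft}\delta x(t)$ by
\begin{displaymath}
  \sigma_i\big(e^{-F(a_i+\beta_i)}G\,(\delta a_i+v_i)-e^{-Fa_i}G\,\delta a_i\big)\;,
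  \quad \delta a_i=-\frac{C\,\delta x(a_i^-)}{\dot y(a_i)}\;.
\end{displaymath}
The terms in $\delta a_i$ cancel as $\beta_i\to0$. By (G1), the widths in a cluster of short pulses can therefore assign $\delta x$ freely after that cluster. Thus $\mathcal C_1,\dots,\mathcal C_4$ assign the $4n$ window entries, one window after another, without affecting the earlier peak entry.

To assign the peak entry, use $\mathcal C_0$ and choose $v_i=-\delta a_i$ for the main pulses. Their ends then stay fixed, and their starts act on $\delta x$ by $I+\sigma_iGC/\dot y(a_i)$. These matrices are invertible because $CG=0$. Hence $\delta x(t_\rp)$ is arbitrary, and $\sB$ is onto.

We now use Kronecker's theorem. For real numbers $t_i$, the limit points of $(e^{-jkm\omega t_i})_i$ as the integer $k$ tends to infinity are the points $(\chi_i)$ of the torus such that $\prod\chi_i^{n_i}=1$ for all integers $n_i$ with $m\sum n_it_i\in T\ZZ$. Apply this once for each frequency. By (G2), we can bring $\phi$ arbitrarily close to $(1,\dots,1)$ at the fixed times, and to independently prescribed points of the torus $\mathbb T^r\subset\RR^{2r}$ at the free times. It suffices to find prescribed points for which the two open conditions hold.

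The torus lies in no affine hyperplane. We can therefore complete $(1,\dots,1)$ to a basis with the points prescribed at $\tau_0,\tau_2^+,\dots,\tau_{2r-1}^+$. Since $\dot\phi=\Lambda\phi$, this makes $[\vt\ \ \sQ]$ invertible.

Finally, fix a $2r\times2r$ minor among the window rows of $\sB\sR$, which is possible because $2r\le4n$. If the cluster rows of $\sR$ were unrestricted, the first paragraph would allow us to make this minor nonzero. The minor is an affine function of each row of $\sR$ separately. We can thus move these rows to the torus, one at a time, while keeping it nonzero.
\end{proof}

\subsection{The adaptation unit}

The impulse response $h_\rs$ of $H_\rs$ affects the orbit and its linearization only at the lags between adaptation times and starts. These are the numbers $a_i-\tau$ modulo $T$, where $0\le i\le N$ and $\tau$ is a window time, $t_\rp$, or $\tau_0$. They are nonzero and pairwise distinct. Indeed, an equality between two of them would violate (G2), unless two main starts differed by $T/m$, which we have excluded. The next result lets us choose the values and the slopes of $h_\rs$ at these lags independently.

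\begin{proposition}\label{prop:interp}
Let $\theta_1,\dots,\theta_L\in(0,T)$ be distinct, let $0<\rho<1$, and let $p_l,\bar p_l$ be real polynomials. There is a strictly proper $H_\rs\in\RR(s)$, all of whose poles satisfy $e^{sT}=\rho$, such that for all integers $k\ge0$
\begin{displaymath}
  h_\rs(\theta_l+kT)=\rho^kp_l(k)\;,\quad
  \dot h_\rs(\theta_l+kT)=\rho^k\bar p_l(k)\;.
\end{displaymath}
\end{proposition}

\begin{proof}
Choose real $T$-periodic trigonometric polynomials $\chi_l$ and $\tilde\chi_l$ whose value and slope at $\theta_l$ are $(1,0)$ and $(0,1)$, respectively, and whose values and slopes vanish at the other nodes. With $s_l=(t-\theta_l)/T$, take
\begin{displaymath}
  h_\rs(t)=\sum_l\rho^{s_l}\big(p_l(s_l)\chi_l(t)+\tilde p_l(s_l)\tilde\chi_l(t)\big)\;,
  \quad \tilde p_l=\bar p_l-\frac{p_l\log\rho+p_l'}{T}\;.
\end{displaymath}
This exponential polynomial has the required samples and exponents.
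\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solve}]
If $P$ has no pole in $j\omega\ZZ$, every $T$-periodic trajectory satisfies $y(t)=\int_0^Tp_T(s)u(t-s)\,\rd s$. The function $p_T$ is analytic and, by minimality, not identically zero. Along a rhythm, $|u|\le1$ and $u$ vanishes on an interval. Hence $A^\star<A_{\max}$ is necessary.

Conversely, this inequality provides a trajectory $(u^\circ,x^\circ)$ as in the statement. If $A_{\max}$ is finite, take $u^\circ(-t)=(A^\star/A_{\max})\sgn p_T(t)$ for $0<t<T$. Otherwise, scale a nonzero $T$-periodic free motion. Starting from any such trajectory, carry out the construction above, and take $H$ as in~\eqref{eq:H} with the frequencies of Proposition~\ref{prop:rank}. We will fix $\gamma$ first and $\rho$ last.

\emph{Step 1: the values of $h_\rs$ set the widths.} The start-up spike puts the clock at $\zeta(0)=\phi(\tau_0)$. Since $\phi$ has period $T/m$, the two spikes of each pair cancel, and the orbit generates a $T$-periodic $\zeta$. Put
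\begin{displaymath}
  \beta_i'=\beta_i-\gamma\langle\phi(a_i),\zeta(a_i)\rangle\;,\quad
  \beta_0'=|a_0|-\gamma\langle\phi(a_0),\phi(\tau_0)\rangle\;.
\end{displaymath}
Fix $\tau_*\in\mathcal W_4$, whose spike is negative and comes after all starts. Prescribe
\begin{align*}
  h_\rs(a_i-\tau_0+kT)&=\rho^k\beta_i'\;, && 0\le i\le N\;,\\
  h_\rs(a_i-\tau_*+T+kT)&=-(1-\rho)\rho^k\beta_i'\;, && 1\le i\le N\;,
\end{align*}
and zero values at the other lags.

Start from $\bar x(t_0)$ with $z=0$. The first pulse has width $|a_0|$, so the plant reaches the orbit at time $0$. At time $a_i+kT$, the output of $H_\rs$ is $\rho^k\beta_i'+(1-\rho^k)\beta_i'=\beta_i'$, so the width is $\beta_i$. The plant therefore stays on the orbit, while the state of $H_\rs$ converges to its periodic regime. The limit is a rhythm. It satisfies a) and b) of Proposition~\ref{prop:lock} by construction, and c) by Proposition~\ref{prop:rank}.

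It only remains to make this rhythm stable. Once this is done, continuous dependence shows that all plant states near $\bar x(t_0)$, with $z=0$, are attracted as well.

\emph{Step 2: the slopes of $h_\rs$ set the feedback.} Let $q$ denote the delay by one period, and let $\delta\zeta_k$ be the clock deviation at time $kT$. Apart from the free response of $H_\rs$, the linearized unit is
\begin{equation}\label{eq:lin}
  (1-q)\,\delta\zeta=q\,\sQ\sD e\;,\quad
  v=\diag(\dot\beta(a_i))\,\delta a+\gamma\sR\,\delta\zeta+\sK(q)e\;.
\end{equation}
Here $\sK(q)=\gamma\sK_0+\sK_\rs(q)$. The constant matrix $\sK_0$ describes the response of the clock to earlier spikes of the same period, so its entry $(i,\tau)$ is zero if $\tau>a_i$. The entry $(i,\tau)$ of $\sK_\rs(q)$ is
\begin{displaymath}
  -\alpha_\tau\sum_{k\ge0}\dot h_\rs(\theta+kT)q^k\;,\quad
  \theta=(a_i-\tau)\bmod T\;,
\end{displaymath}
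multiplied by $q$ if $\tau>a_i$. For the peak entry we take $\alpha_\tau=1$.

Let $p$ be a polynomial of degree less than $M$. The Taylor coefficients of
\begin{displaymath}
  p(q)\Big(\frac{1-\rho}{1-\rho q}\Big)^M
\end{displaymath}
have the form allowed in Proposition~\ref{prop:interp}. This function equals $p$ at $q=1$ and tends to $p$ uniformly on $|q|\le2$ as $\rho\to0$. Let $\sK^\circ$ be any polynomial matrix with $\sK^\circ(0)=0$. Applying this approximation to the entries of $\sK^\circ-\gamma\sK_0$, after removing a factor $q$ when $\tau>a_i$, we can arrange that
\begin{equation}\label{eq:approx}
  \sK(1)=\sK^\circ(1)\;,\quad
  \sK\to\sK^\circ\ \text{uniformly on $|q|\le2$ as $\rho\to0$}\;.
\end{equation}

A delay of the whole rhythm has $\delta a_i=1$, $\delta\zeta=\vt$, $e=\vs$, and $v=0$. Substituting in~\eqref{eq:lin} shows that all the slopes $\dot\beta(a_i)$ vanish if
\begin{equation}\label{eq:flat}
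  \sK^\circ(1)\vs=-\gamma\sR\vt\;.
\end{equation}
Under this condition, \eqref{eq:timing} and~\eqref{eq:lin} give
\begin{equation}\label{eq:det}
  \det(I-qD\Phi)=(1-\rho q)^{n_\rs}
  \det\begin{pmatrix}
    I-q\sA-\sB\sK(q) & -\gamma\sB\sR\\
    -q\,\sQ\sD & (1-q)I
  \end{pmatrix}\;,
\end{equation}
where $n_\rs$ is the order of $H_\rs$. To check this, write the equations of one period with $e$ as an additional unknown. Within a period, the equations for $e$ are triangular with unit diagonal, by causality. Eliminating $e$ gives the left side. Eliminating $\delta x$ and the state of $H_\rs$ gives the right side.

\emph{Step 3: choice of the feedback.} Let $\sB^+$ and $\sD^+$ be right inverses, and let $\vs^+$ be a row with $\vs^+\vs=1$. The matrices $\sB\sR[\vt\ \ \sQ]$ and $[\vs\ \ {-\sD^+}]$ are injective, with $2n+2$ columns and $4n+1>2n+2$ rows. Some matrix of determinant one maps the first to the second. Write it as a product of elementary shears, and multiply the off-diagonal entry of each shear by $q$. This gives a polynomial matrix $\sV(q)$, with polynomial inverse, such that
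\begin{displaymath}
  \det\sV=1\;,\quad \sV(0)=I\;,\quad
  \sV(1)\sB\sR\vt=\vs\;,\quad \sD\sV(1)\sB\sR\sQ=-I\;.
\end{displaymath}
For $0<\gamma<1$, define
\begin{align*}
  \sN(q)&=\sV(q)^{-1}\big(I-(1-\gamma)q\,\vs\vs^+\big)\;,\\
  \sK^\circ(q)&=\sB^+\big(I-q\sA-\sN(q)\big)-\gamma q\,(I-\sB^+\sB)\sR\vt\,\vs^+\;.
\end{align*}
Then $\sK^\circ(0)=0$ and $I-q\sA-\sB\sK^\circ=\sN$. Condition~\eqref{eq:flat} follows from~\eqref{eq:s} and $\sN(1)\vs=\gamma\sB\sR\vt$.

Put $\Theta(q)=1-(1-\gamma)q$. We have $\det\sN=\Theta$ and, since $\sD\vs=0$, also $\sD\sN^{-1}=\sD\sV$. Write
\begin{displaymath}
  -q\,\sD\sV(q)\sB\sR\sQ=qI+(1-q)\sE(q)\;,
\end{displaymath}
where $\sE$ is a polynomial matrix independent of $\gamma$. Replace $\sK$ by $\sK^\circ$ in the block determinant in~\eqref{eq:det}. Since $\sQ$ has one more row than columns, the Schur complement and Sylvester's identity reduce it to
\begin{equation}\label{eq:factor}
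  (1-q)\,\Theta(q)\det\big(\Theta(q)I+\gamma(1-q)\sE(q)\big)\;.
\end{equation}
For $|q|\le1$ we have $|\Theta(q)|\ge\gamma$, and thus $|1-q|\le2|\Theta(q)|$. Fix $\gamma$ with $2\gamma\max_{|q|\le1}\|\sE(q)\|<1$. The only zero of~\eqref{eq:factor} in the closed unit disk is then the simple zero $q=1$, and the same holds in a slightly larger disk.

By~\eqref{eq:approx} and Rouch\'e's theorem, \eqref{eq:det} has exactly one zero in that disk when $\rho$ is small. By time invariance, this zero is $q=1$. The rhythm is stable, and Proposition~\ref{prop:lock} completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CASE STUDY: A MINIMAL EXACT CONTROLLER FOR THE PENDULUM}

The general construction uses many thresholds and a unit of high order. Much less is needed for the benchmark of~\cite{schmetterling,source},
\begin{equation}\label{eq:pend}
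  \ddot y+2\xi\omega_\rn\dot y+\omega_\rn^2\sin y=\lambda u\;.
\end{equation}

\subsection{The controller}

Choose the unit of time so that the desired frequency is $\omega=1$, and introduce polar coordinates by $y-j\dot y=A^\star Re^{j\theta}$. Assume that $\ell=\lambda/A^\star\in(0,1)$. All thresholds extend over $R_-\le R\le2$, for any fixed $R_-\in(0,\ell)$. The design is as follows:
\begin{enumerate}
\item Place positive actuation thresholds on the four rays $\theta=\pm\pi/4,\pm3\pi/4$.
\item In the sector $|\theta|\le\pi/6$, place a positive adaptation threshold on $\sin\theta=(R-1)/2$ and a negative one on $\sin\theta=(1-R)/2$. They meet only at $\eta=(A^\star,0)$.
\item Take $H(s)=\gamma s/(s^2+1)$.
\end{enumerate}
The plant parameters enter only through the size of $\gamma$ and the extent of the thresholds. We consider light damping, small detuning, and weak nonlinearity, measured by a small parameter $\kappa$:
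\begin{equation}\label{eq:scale}
  \xi\omega_\rn=\kappa d\;,\quad \omega_\rn^2=1-2\kappa\Omega_0\;,\quad
  (A^\star)^2=16\kappa b\;,\quad \gamma=(2\pi\kappa)^2g/\ell\;.
\end{equation}
Put $\Omega(R)=\Omega_0+bR^2$.

\subsection{Convergence from rest}

\begin{theorem}\label{thm:pendulum}
Fix $d>0$, $g>0$, $0<b\le d/4$, $0<\ell<1$, and $\Omega_0\in\RR$ with $|\Omega(1)|\ne d$. For all sufficiently small $\kappa>0$, the controller above solves the exact problem for~\eqref{eq:pend}, \eqref{eq:scale}, with two bursts and two adaptation events per period. Its rhythm attracts every solution starting from $y=-R_0A^\star$, $\dot y=0$, $z=0$ with
\begin{equation}\label{eq:basin}
  \big(d^2+\Omega(R_0)^2\big)R_0^2+g(1-R_0)^2\le g(1-\ell)^2\;.
\end{equation}
\end{theorem}

Any compact subset of $(\ell,2-\ell)$ satisfies~\eqref{eq:basin} when $g$ is large. By Theorem~\ref{thm:imp}, the order of $H$, the number of bursts, and the number of adaptation events are all minimal.

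\begin{proof}
\emph{Step 1: the return map.} Put $\hat y=y/A^\star$, $Y=Re^{j(\theta-t)}$, and $Z=-2\pi j\kappa g\,\zeta$. Then
\begin{gather*}
  \dot Y=-je^{-jt}\Big(\kappa\big(-2d\dot{\hat y}+2\Omega_0\hat y+\tfrac83b\hat y^3\big)
  +\ell u+O(\kappa^2)\Big)\;,\\
  \ell\beta=2\pi\kappa\re(jZe^{jt})\;.
\end{gather*}
Consider bounded $Z$, and $R$ in a small neighborhood of $[\ell,2-\ell]$. Pulses last $O(\kappa)$, and
\begin{displaymath}
  \dot\theta=1-\ell u\cos\theta/R+O(\kappa)\;.
\end{displaymath}
This is positive, since $|\cos\theta|$ is close to $1/\sqrt2$ during pulses. Each threshold is crossed once per turn, transversally, and no adaptation event occurs during a pulse.

We compute the changes over one turn, up to $O(\kappa^2)$. The terms not involving $u$ change $Y$ by $-2\pi\kappa(d+j\Omega(R))Y$. The four actuation times $t_1,\dots,t_4$ are spaced by $\pi/2+O(\kappa)$. Combining opposite rays, the pulses change $Y$ by
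\begin{align*}
  -2\pi j\kappa\sum_{i=1}^4\max\{\re(jZe^{jt_i}),0\}\,e^{-jt_i}
  &=-2\pi j\kappa\sum_{i=1}^2\re(jZe^{jt_i})e^{-jt_i}\\
  &=2\pi\kappa Z\;.
\end{align*}
An adaptation spike of sign $\alpha$ at angle $\theta$ changes $Z$ by $-2\pi j\kappa g\alpha e^{-j\theta}Y/R$. The two spikes together change it by $2\pi\kappa g(1-R)Y/R$. One turn is therefore an Euler step of length $2\pi\kappa$, with a uniform error $O(\kappa^2)$, for
\begin{equation}\label{eq:avg}
  Y'=Z-(d+j\Omega(R))Y\;,\quad Z'=g(1-R)Y/R\;,\quad R=|Y|\;.
\end{equation}
Modulo its rotational symmetry, this is a system in $R$ and $X=Z\bar Y/R$. These variables are also coordinates on the section $\theta=\pi$ of the closed loop.

For a fixed pattern of firing and silent spikes, the return map to this section is smooth in $(R,X,\kappa)$ and equals the identity at $\kappa=0$. The error estimate therefore also holds in $C^1$ near any point at which the four leading-order widths are nonzero.

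\emph{Step 2: the averaged system.} Let $U=Y'$ and $W=|U|^2+g(1-R)^2$. Along~\eqref{eq:avg},
\begin{displaymath}
  W'=-2d|U|^2-4b\langle Y,U\rangle\langle jY,U\rangle\le-2(d-bR^2)|U|^2\;.
\end{displaymath}
On the compact set $\mathcal K=\{W\le g(1-\ell)^2\}$ we have $\ell\le R\le2-\ell$, and thus $bR^2<d$. By LaSalle's principle, all solutions in $\mathcal K$ converge to the equilibrium $R=1$, $X=d+j\Omega_1$, where $\Omega_1=\Omega(1)$.

In the reduced variables, \eqref{eq:avg} reads
\begin{displaymath}
  R'=\re X-dR\;,\quad
  X'=g(1-R)-j\big(\operatorname{Im}X/R-\Omega(R)\big)X\;.
\end{displaymath}
The characteristic polynomial at the equilibrium is
\begin{displaymath}
  s^3+2ds^2+\big(d^2+g+\Omega_1(\Omega_1+2b)\big)s+gd\;.
\end{displaymath}
It is Hurwitz because $\Omega_1(\Omega_1+2b)\ge-b^2>-d^2$. At the equilibrium, the four widths are proportional to $\pm d\pm\Omega_1$. None is zero, and exactly two are positive.

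\emph{Step 3: the true system.} Take the norm given by a quadratic Lyapunov function of this linearization. By the $C^1$ estimate, there is a fixed small ball about the equilibrium on which the return map is a contraction with factor $1-c_0\kappa$, for some $c_0>0$. It moves the center by $O(\kappa^2)$, so it maps the ball into itself. Its fixed point lies within $O(\kappa)$ of the equilibrium and defines a stable rhythm with two bursts.

The averaged flow brings $\mathcal K$ into the ball of half that radius in a fixed time. By the discrete Gr\"onwall inequality, the iterates of the return map follow this flow within $O(\kappa)$ over that time. Thus all of $\mathcal K$ is attracted. For $Z=0$, membership in $\mathcal K$ is~\eqref{eq:basin}.

\emph{Step 4: exactness.} Let $2\pi+\Delta_0$ be the period of the rhythm, and let $\Delta_1=\tau^+-\tau^-$. Both $\Delta_0$ and $\Delta_1$ are $O(\kappa)$, and they satisfy~\eqref{eq:lock} with $r=1$. As $\kappa\to0$, the argument of $\zeta(0)/\phi(\tau^-)$ tends to that of $j(d+j\Omega_1)$, which is not real. For small $\kappa$, the two sides of~\eqref{eq:lock} lie on different real lines through the origin. Hence $\Delta_0=\Delta_1=0$, and conditions b) and c) of Proposition~\ref{prop:lock} hold.

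The output has one maximum per period, equal to $A^\star$, at which $u=0$ and $\ddot y<0$. From there to the minimum, $\dot y<0$ and $u\ge0$, so the mechanical energy strictly decreases. The potential is even, so $|\min y|<A^\star$. Condition a) holds as well, and Proposition~\ref{prop:lock} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS AND FUTURE WORKS}

For memoryless thresholds and stable rhythms satisfying (R1) and (R2), exact and robust amplitude regulation requires a coincidence detector and a clock. With these two elements, the architecture regulates the period and the amplitude of every nonzero linear plant of relative degree at least two, at all amplitudes below the bound imposed by the actuator. One-bit sensing does not, by itself, cause a steady-state error.

The general result is local. It gives no estimate of the basin of attraction or of the admissible perturbations, and it does not economize on bursts or on the order of $H$. The pendulum design is minimal and has an explicit set of initial conditions, but it is proved only for small $\kappa$. Like classical internal models, both designs rely on ideal undamped resonators. It remains to quantify the effects of leakage and timing noise, to obtain large basins for general stable plants, and to decide whether two adaptation spikes per period suffice for plants of every order.

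\end{document}
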